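# EXPLICIT SPARSE SAMPLING THAT ATTAINS THE OBSERVATION-NOISE DISTORTION ON EVERY SUPPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reeves and Gastpar computed the limiting distortion of the optimal linear estimator of a sparse signal with known support, averaged over a dense Gaussian sampling matrix. At low sampling rates it is smaller for observation noise than for sampling noise. Later work obtained the smaller value with deterministic matrices and random supports. We remove the randomness from both: we construct explicit matrices that attain the observation-noise distortion, under either kind of noise, on every support simultaneously. At any rational sampling rate, with $d$ non-zero entries per row and column, the limiting error is $O(\log^2 d/d)$. No such matrix with orthonormal rows can improve on order $1/d$. We also obtain explicit orthogonal matrices all of whose submatrices of proportional size obey Wachter's law.

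*Index Terms*— compressed sensing, explicit constructions, Ramanujan graphs, MANOVA law, sensor networks

## 1. INTRODUCTION

In compressed sensing, a $k$-sparse signal of length $n$ is estimated from $m$ linear samples, and noise may enter before or after the samples are formed [1, 2]. For a known support $K$ and an i.i.d. Gaussian matrix, Theorem 1 of Reeves and Gastpar [1] gives the limiting average distortion in both cases. The sampling-noise value $D_s$ comes from a Wishart spectrum. The observation-noise value $D_o$ comes from an F matrix, or equivalently from Wachter's MANOVA law [3].

Subsequent work found the same law for structured matrices. Farrell [4] proved it for random submatrices of the Fourier matrix. Haikin, Zamir and Gavish [5] conjectured it for random subsets of many deterministic frames. This was proved for real equiangular tight frames of redundancy two in [6], and for all sufficiently incoherent tight frames by Kunisky [7]. These results need a random support. For example, if $n$ is even and $K$ is the set of even indices, any set of Fourier rows restricted to $K$ has squared singular values in $\{0,\frac12,1\}$.

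Guarantees for all supports are available for random matrices through concentration and a union bound, as in the capacity analysis of [8]. Fully deterministic limit theorems are posed as an open direction in [7, Sec. 1.4], and special subsets of the Paley construction are studied in [9]. To our knowledge, no explicit matrix was known to attain $D_o$ on every support.

In Section 2 we construct such matrices. The main result, Theorem 1, is a finite-length bound covering every non-empty support and every mixture of the two noises. The matrices are sparse, so in a sensor network each sensor contributes to few samples. In Section 3 the set of rows is allowed to be arbitrary as well. In Section 4 we show that the trade-off between sparsity and distortion in Theorem 1 is optimal up to a squared logarithm.

Several ingredients are borrowed. Alternating small transforms with expander permutations appears in coding [10] and in norm embeddings [11]. The orthogonal matrix we iterate is the walk without back-scattering of [12], whose ergodicity on expanders with few short cycles was studied in [13]. The vanishing of alternating words is the basic mechanism of free probability [14], and Lemma 3 is a factorization in the style of Haagerup [15]. The correlated Gaussians in Section 4 adapt a device used for cuts in graphs [16].

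### 1.1. Sampling Model

A signal $x\in\mathbb C^n$ supported on $K$, with $|K|=k$, is observed as
$$y=\Phi(x+w_o)+w_s. \tag{1}$$
The entries of $x_K,w_o,w_s$ are uncorrelated, with mean zero and variances $\sigma_x^2,\sigma_o^2,\sigma_s^2$. Put $\Omega=k/n$ and $\rho=m/n\le1$. When $\Phi\Phi^*=I$, the optimal linear estimator given $K$ has mean squared error $k\sigma_x^2D(\Phi,K)$, where
$$D(\Phi,K)=\frac1k\operatorname{tr}(I+\beta\Phi_K^*\Phi_K)^{-1},\qquad \beta=\frac{\sigma_x^2}{\sigma_o^2+\sigma_s^2}. \tag{2}$$
No average over $\Phi$ or $K$ is taken.

Define $D_*=D_*(\rho,\Omega)$ through the unique $\xi\in(0,1]$ satisfying
$$\Omega\frac{(1+\beta)\xi}{1+\beta\xi}+(1-\Omega)\xi=\rho,\qquad D_*=\frac1{1+\beta\xi}. \tag{3}$$
This is the limit $D_o$ of [1]. Indeed, under observation noise only the row space of $\Phi$ matters. For Gaussian $\Phi$, the projection onto it is asymptotically free from the coordinate projection $1_K$. The S-transform formula [14] then gives $z(1-z)=\beta(\rho-z)(\Omega-z)$ for $z=\Omega(1-D_o)$, which is (3).

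For $n\times n$ matrices we write $\tau(A)=\frac1n\operatorname{tr}A$ and $\|A\|_2^2=\tau(AA^*)$, and $\|A\|$ is the operator norm. The letters $C,c$ denote positive constants that depend only on $\beta$.

## 2. ESTIMATION OF $X_K$ FOR EVERY $K$

Fix an odd prime $q$. For each prime $\ell\equiv1\pmod{4q}$, the construction of Lubotzky, Phillips and Sarnak ([17]; see [18, Thm. 4.2.2]) gives an explicit connected $(q+1)$-regular graph on $\ell(\ell^2-1)/2$ vertices. Its girth $g$ is at least $2\log_q\ell$, and its adjacency matrix has norm at most $2\sqrt q$ on vectors of mean zero.

Index the signal by the directed edges, or arcs, of this graph. Then $n=(q+1)\ell(\ell^2-1)/2$ and $g\ge\frac12\log_q n$. Group the arcs into blocks according to their tails.

Let $S$ be the permutation matrix that reverses each arc. Let $H$ be block diagonal, each block being the Paley conference matrix of order $q+1$ divided by $\sqrt q$. Such a block is orthogonal, with zero diagonal and all other entries $\pm q^{-1/2}$. Set
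$$W=SH,$$
and fix an integer $L\ge1$.

**Definition 1.** *A flip is a diagonal matrix times $S$. A turn is a block diagonal matrix with zero diagonal. A word is a non-empty product in which flips and turns alternate. Among words with at most $2L$ flips, let $\mathcal X$ be the span of those that begin and end with a flip, and $\mathcal Y$ the span of those that begin and end with a turn.*

Both spaces are closed under adjoints and under multiplication on either side by diagonal matrices. The first lemma uses the girth, and the second uses expansion.

**Lemma 1.** *A product of $h\ge1$ factors taken alternately from $\mathcal X$ and $\mathcal Y$, starting with either, has zero diagonal if $2Lh<g$.*

*Proof.* The product is a combination of words with fewer than $g$ flips. A word without flips is a single turn, which has zero diagonal. For any other word, a non-zero diagonal entry gives a closed sequence of arcs whose tails move along one edge at each flip. Between two flips, a turn selects a different arc with the same tail. The tails therefore form a closed non-backtracking walk of positive length less than $g$, which is impossible. □

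**Lemma 2.** *Let $A$ be diagonal and put $\lambda=7Lq^{-(L-1)/2}$. Then*
$$W^LAW^{-L}\in\tau(A)I+\delta+\mathcal X,\qquad W^{-L}AW^{L}\in\tau(A)I+\eta+\mathcal Y,$$
*where $\delta,\eta$ are diagonal and $\|\delta\|_2,\|\eta\|_2\le\lambda\|A\|_2$.*

*Proof.* Let $B=S(H\circ H)$, where $\circ$ is the entrywise product. The matrix $H\operatorname{diag}(a)H^*$ equals $\operatorname{diag}((H\circ H)a)$ plus a turn. Conjugation by $W$ preserves the property of beginning and ending with a flip, and adds two flips. By induction,
$$W^L\operatorname{diag}(a)W^{-L}\in\operatorname{diag}(B^La)+\mathcal X.$$
In the same way, $W^{-L}\operatorname{diag}(a)W^L\in\operatorname{diag}((B^*)^La)+\mathcal Y$. Since $B$ is doubly stochastic, it remains to show that $B^L$ has norm at most $\lambda$ on vectors of mean zero.

Such bounds for the non-backtracking walk are standard [19], and we include a derivation. Let $T$ copy the value at each vertex to its outgoing arcs. Then $T^*T=(q+1)I$, the adjacency matrix is $A_0=T^*ST$, and $\tilde B=qB=STT^*-S$. From $\tilde BT=qST$ and $\tilde BST=STA_0-T$ we get
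$$\tilde B^jST=STu_j-Tu_{j-1},$$
where $u_{-1}=0$, $u_0=I$ and $u_{j+1}=A_0u_j-qu_{j-1}$. This is the Chebyshev recursion, so $\|u_j\|\le(j+1)q^{j/2}$ on vectors of mean zero. Finally,
$$\tilde B^L=(-S)^L+\sum_{j<L}\tilde B^jSTT^*(-S)^{L-1-j}.$$
The required norm is thus at most $q^{-L}\big[1+(q+1)\sum_{j<L}(2j+1)q^{j/2}\big]\le\lambda$. □

Next we reduce the distortion to a single trace. For orthogonal projections $Q,P$ with $\tau(Q)=\Omega>0$ and $\tau(P)=\rho>0$, define $D$ by
$$\Omega(1-D)=1-\tau\big((I+\beta QP)^{-1}\big). \tag{4}$$
This agrees with (2) when the pair $(Q,P)$ is unitarily conjugate to $(1_K,\Phi^*\Phi)$. Write $Q^\circ=Q-\Omega I$ and $P^\circ=P-\rho I$.

**Lemma 3.** *There is a $\gamma\in(0,\beta]$ with*
$$\gamma\sqrt{\Omega(1-\Omega)\rho(1-\rho)}\le\theta:=\frac{\sqrt{1+\beta}-1}{\sqrt{1+\beta}+1} \tag{5}$$
*such that $G=(I+\gamma Q^\circ P^\circ)^{-1}$ exists, $\|G\|\le(1+\beta)^3$, and $\Omega|D-D_*|\le|\tau(G)-1|$.*

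*Proof.* Put $z_*=\Omega(1-D_*)$, $\nu=1-z_*$, $\alpha=\beta\xi$ and $\omega=\beta\Omega D_*/\nu$. Then $\alpha,\omega\le\beta$, and (3) gives $\rho=\nu\xi(1+\omega)=\nu\xi+z_*$. For $i,j\in\{0,1\}$ let
$$M_{ij}=\frac{1+\beta ij}{\nu(1+\alpha i)(1+\omega j)}.$$
These relations give $(1-\Omega)M_{0j}+\Omega M_{1j}=1$ for both $j$, and $(1-\rho)M_{00}+\rho M_{01}=1$. Hence $M_{ij}=1+\gamma(i-\Omega)(j-\rho)$ for some $\gamma$.

Computing $\det M$ from both expressions gives $\gamma=\beta M_{01}M_{10}>0$. Therefore $M_{01},M_{10}\le1$ and $\gamma\le\beta$. The left side $\theta_0$ of (5) satisfies $\theta_0^2=(1-M_{01})(1-M_{10})$, so $\sqrt{M_{01}M_{10}}\le1-\theta_0$ by Cauchy–Schwarz. Thus $4\theta_0\le\gamma\le\beta(1-\theta_0)^2$, which gives (5).

Let $R=(I+\beta QP)^{-1}=I-\beta QP(I+\beta PQP)^{-1}P$, so that $\|R\|\le1+\beta$. Put $Q_1=Q$ and $Q_0=I-Q$, and define $P_1,P_0$ likewise. Evaluating $\sum M_{ij}Q_iP_j$ with both expressions for $M$ and inverting gives
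$$G=\nu(I+\omega P)R(I+\alpha Q).$$
This proves the norm bound.

Put $z=\Omega(1-D)$. The identities $(I-Q)R=I-Q$, $R(I-P)=I-P$ and $\beta QPR=I-R$ yield
$$\tau(G)=\nu\big[1-z+\alpha(\Omega-z)+\omega(\rho-z)+\alpha\omega z/\beta\big].$$
At $z=z_*$ the right side is $\nu(\nu+2z_*+z_*^2/\nu)=1$. Its slope in $z$ has magnitude at least $\nu(1+\omega)=1-\Omega+\Omega(1+\beta)D_*\ge1$. □

The next lemma is the central estimate. The Neumann series for $G$ need not converge, because a support may be unusually dense or sparse in parts of the graph. We cut out those parts, sum the series for what remains, and show that the first-order error vanishes exactly.

**Lemma 4.** *Suppose $Q^\circ=\delta+X_0$ and $P^\circ=\eta+Y_0$, with $\delta,\eta$ diagonal, $X_0\in\mathcal X$ and $Y_0\in\mathcal Y$. Then*
$$|\tau(G)-1|\le C\big(\|\delta\|_2^2+\|\eta\|_2^2+\Omega e^{-cg/L}\big)\qquad\text{if } g\ge8L .$$

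*Proof.* Let $t=\lfloor g/(8L)\rfloor\ge1$. Lemma 1 applies to alternating products of at most $4t-1$ factors. In particular, $\Lambda=\Omega I+\delta$ is the diagonal of $Q$. So $X_0=Q-\Lambda$ is Hermitian with $\|X_0\|\le1$, and $Q^2=Q$ gives
$$X_0^2=\Lambda(I-\Lambda)+(X_0-\Lambda X_0-X_0\Lambda)\in\Lambda(I-\Lambda)+\mathcal X.$$
The corresponding statements hold for $Y_0$.

*Truncation.* Put
$$\kappa=\min\Big\{\frac12,\frac{1-\theta^2}{2\beta^2}\Big\},\qquad a^2=\Omega(1-\Omega)+\kappa,\qquad b^2=\rho(1-\rho)+\kappa.$$
Then $a,b\le1$, and (5) gives $\gamma ab\le\vartheta:=\sqrt{(1+\theta^2)/2}<1$.

Let $\Pi$ project onto the coordinates where $|\delta_{ii}|\le\kappa$, and set $X=\Pi X_0\Pi$. Define $Y$ from $\eta$ and $Y_0$ in the same way. We have $\|I-\Pi\|_2\le\|\delta\|_2/\kappa$. Since $X^2\preceq\Pi X_0^2\Pi$, and similarly for $Y$, there are $X'\in\mathcal X$ and $Y'\in\mathcal Y$ with
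$$X^2\preceq a^2I+X',\qquad Y^2\preceq b^2I+Y'. \tag{6}$$

*Alternating products.* If $w$ is an alternating product of $i$ copies of $X$ and $j$ copies of $Y$, write $[w]=a^ib^j$. Suppose $v\in\mathcal X\cup\mathcal Y$ and $vw$ is alternating with at most $2t$ factors. Then, entrywise,
$$\operatorname{diag}(vww^*v^*)\le[w]^2\operatorname{diag}(vv^*). \tag{7}$$
To see this, apply (6) to the two innermost factors. The term containing $X'$ or $Y'$ has zero diagonal by Lemma 1, and we repeat with the remaining term. By (6) and (7), also $\operatorname{diag}(ww^*)\le[w]^2$ when $w$ has at most $2t$ factors.

Let $e=Q^\circ-X$, $f=P^\circ-Y$ and $\varepsilon=\|\delta\|_2+\|\eta\|_2$. Note that
$$e=\delta+(I-\Pi)X_0+\Pi X_0(I-\Pi).$$
Suppose $w$ has fewer than $2t$ factors and is empty or begins with $Y$. The rows of $w$ and of $X_0w$ have Euclidean norm at most $[w]$, so
$$\|ew\|_2\le(1+2/\kappa)\,\varepsilon\,[w]. \tag{8}$$
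The same bound holds for $\|fw\|_2$ when $w$ is empty or begins with $X$. Taking adjoints gives the versions with $e$ or $f$ on the right.

*Approximate inverse.* Set
$$Z=-\gamma XY,\qquad \hat G=\sum_{j=0}^{t-1}Z^j,\qquad \Delta=\gamma(Q^\circ P^\circ-XY).$$
Since $G^{-1}=I-Z+\Delta$, the residuals are
$$r_1=I-G^{-1}\hat G=Z^t-\Delta\hat G,\qquad r_2=I-\hat GG^{-1}=Z^t-\hat G\Delta,$$
and
$$G=\hat G+\hat Gr_1+r_2Gr_1. \tag{9}$$

The matrix $X$ is obtained from $Q$ by setting entries to zero, so $\|X\|_2^2\le\Omega$. Thus (7) with $v=X$ gives $\|Z^t\|_2^2\le\Omega\vartheta^{2t}/\kappa$. Also
$$\Delta/\gamma=eY+Q^\circ f=eP^\circ+Xf.$$
Use the first form for $\Delta\hat G$ and the second for $\hat G\Delta$, and sum (8) as a geometric series. Both matrices have $\|\cdot\|_2$ norm at most $C\varepsilon$. Hence
$$|\tau(r_2Gr_1)|\le\|G\|\,\|r_1\|_2\|r_2\|_2\le C(\varepsilon^2+\Omega\vartheta^{2t}).$$

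Lemma 1 gives $\tau(\hat G)=1$ and $\tau(\hat GZ^t)=0$. The only remaining term in the trace of (9) is
$$\tau(\hat G\Delta\hat G)=\gamma\big[\tau(eY\hat G^2)+\tau(f\hat G^2X)+\tau(\hat Gef\hat G)\big].$$
The first trace vanishes by Lemma 1, since $e$ is a diagonal matrix plus an element of $\mathcal X$, and $Y\hat G^2$ is a combination of alternating products beginning with $Y$. The second vanishes in the same way. The third has magnitude at most $\|\hat Ge\|_2\|f\hat G\|_2\le C\varepsilon^2$. Finally, $\vartheta^{2t}\le Ce^{-cg/L}$. □

We can now specify the sampling matrix. For $1\le r\le q+1$, let $F$ be block diagonal, each block consisting of the first $r$ rows of the unitary Fourier matrix of order $q+1$.

**Theorem 1.** *The matrix $\Phi=FW^L$ has orthonormal rows, sampling rate $\rho=r/(q+1)$, and at most $d=(q+1)q^L$ non-zero entries in each row and column. For every $\beta>0$ and every non-empty support $K$,*
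$$\big|D(\Phi,K)-D_*(\rho,|K|/n)\big|\le C\big(L^2q^{1-L}+e^{-cg/L}\big), \tag{10}$$
*where $g\ge\frac12\log_qn$ and $C,c>0$ depend only on $\beta$.*

*Proof.* The first assertions hold because $W$ is orthogonal with $q$ non-zero entries in each row and column. If $g<8L$, then (10) holds after enlarging $C$, since both distortions lie in $[0,1]$.

Otherwise take $Q=W^L1_KW^{-L}$ and $P=F^*F$. Lemma 2 decomposes $Q^\circ$ with $\|\delta\|_2^2\le\lambda^2\Omega$. The diagonal of $P$ is exactly $\rho I$, so $P^\circ$ is a turn and $\eta=0$. Apply Lemmas 3 and 4 and divide by $\Omega$. □

Every rational rate is covered, because Dirichlet's theorem provides an odd prime $q$ with $\rho(q+1)$ an integer. For fixed $q$ and $L$, the bound tends to $O(\log^2d/d)$ as $n\to\infty$. For $L=\lceil\sqrt{\log n}\,\rceil$, the error is $O(e^{-c'\sqrt{\log n}})$ with $c'=c'(\beta,q)>0$, while $d=n^{o(1)}$.

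The matrix does not depend on $k$ or $\beta$, and can be applied in $O(qnL)$ operations. Its rows have unit norm, as those in [1] do on average. With the same per-sample SNR it therefore attains $D_o$ even when all of the noise is sampling noise.

## 3. ESTIMATION FROM AN ARBITRARY SET OF SAMPLES

The sampling rate may not be known in advance, and samples may be lost. Doubling the number of steps gives a single real matrix that handles every set of rows.

**Theorem 2.** *Let $U=W^{2L}$. If $\Phi$ consists of any $m\ge1$ rows of $U$, then every support of size $k\ge1$ satisfies*
$$\big|D(\Phi,K)-D_*(m/n,k/n)\big|\le C\Big[\Big(1+\frac mk\Big)L^2q^{1-L}+e^{-cg/L}\Big]. \tag{11}$$
*Moreover, if $A_1,B_1,\dots,A_h,B_h$ are diagonal matrices with trace zero and norm at most one, and $4hL<g$, then*
$$\big|\tau(UA_1U^*B_1\cdots UA_hU^*B_h)\big|\le4^h\lambda. \tag{12}$$

*Proof.* Let $J$ be the set of rows. Take $Q=W^L1_KW^{-L}$ and $P=W^{-L}1_JW^L$. Lemma 2 gives $\|\delta\|_2^2\le\lambda^2k/n$ and $\|\eta\|_2^2\le\lambda^2m/n$, and (11) follows as in Theorem 1.

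The trace in (12) equals that of the alternating product of the matrices $W^LA_jW^{-L}$ and $W^{-L}B_jW^L$. By Lemmas 1 and 2, the diagonal part of each has $\|\cdot\|_2$ norm at most $\lambda$. Its off-diagonal part lies in $\mathcal X$ or $\mathcal Y$, respectively, and has operator norm at most two. Replace the $2h$ factors by their off-diagonal parts one at a time. The trace changes by at most $\sum_{i<2h}2^i\lambda$, and the final trace is zero by Lemma 1. □

### 3.1. Interpretation of the Results

Fix $q$ and take $L=\lceil\sqrt{\log n}\,\rceil$. Then (12) says that $UAU^*$ and $B$ are asymptotically free for all bounded diagonal sequences $A,B$ with limiting distributions. The free product of two projections has Wachter's law [14]. Hence the squared singular values of *every* sequence of submatrices of $U$ with limiting proportions $\rho,\Omega\in(0,1)$ follow that law.

For $\rho<1$, we may also scale the $m$ chosen rows so that their squared norms are the quantiles of the Marchenko–Pastur law of a Gaussian $\Phi\Phi^*$. The row space is unchanged, and by freeness $(\Phi^*\Phi,1_K)$ has the same limiting joint moments as in the Gaussian case. This deterministic matrix reproduces both curves $D_s$ and $D_o$ of [1], on every support of limiting density $\Omega$.

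These limits extend to all lengths. By the prime number theorem for progressions, every $n$ has an admissible length $n'=n-o(n)$ below it. Using $U\oplus I_{n-n'}$ affects only $o(n)$ singular values of any submatrix.

The results concern the bulk of the spectrum. They do not bound extreme singular values, so they do not give a restricted isometry or a method for finding an unknown support.

## 4. A LOWER BOUND FOR SPARSE SAMPLING MATRICES

We now ask whether a different matrix of the same sparsity could approach $D_*$ faster.

**Theorem 3.** *Let $\rho=m/n$ and $\Omega=k/n$ lie in $(0,1)$. Suppose $\Phi$ has orthonormal rows and at most $d$ non-zero entries in each row and column. Then*
$$\max_{|K|=k}D(\Phi,K)\ge D_*(\rho,\Omega)+\frac{c_1}{d}-\frac{d}{\Omega\sqrt n}, \tag{13}$$
*where $c_1$ is a positive continuous function of $(\beta,\rho,\Omega)$.*

Fix a rational $\rho$, a density $\Omega$ and a large $d$, and let $n\to\infty$ through the lengths of Section 2. By Theorems 1 and 3, the smallest worst-case excess over $D_*$ among such matrices lies between constant multiples of $1/d$ and $\log^2d/d$. The proof draws a support in which coordinates that share a sample tend to be active together.

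*Proof of Theorem 3.* Let $\phi_i$ be the columns of $\Phi$ and $P=\Phi^*\Phi$. Write $i\sim j$ if $i\ne j$ and $P_{ij}\ne0$. This graph has degrees at most $d^2$. Let $A$ be its adjacency matrix.

*A random support.* Let $\zeta$ be a centered Gaussian vector whose covariance $\Sigma$ is $\frac12(I+A/d)^2$ with its diagonal entries raised to one. The entries of $\Sigma$ are non-negative, its row sums are at most $3d^2$, and $\Sigma_{ij}\ge1/d$ when $i\sim j$. We use the Gaussian covariance identity [20]: for smooth $f_1,f_2$ with bounded gradients,
$$\operatorname{Cov}(f_1(\zeta),f_2(\zeta))=E\big[\nabla f_1(\tilde\zeta)^{T}\Sigma\nabla f_2(\zeta)\big]. \tag{14}$$
Here $\tilde\zeta=u\zeta+\sqrt{1-u^2}\,\zeta'$, where $\zeta'$ is an independent copy of $\zeta$ and $u$ is independent and uniform on $[0,1]$.

Let $\psi(x)=(1+e^{x_0-x})^{-1}$, with $x_0$ chosen so that $E\psi(\zeta_1)=\Omega$. Given $\zeta$, draw independent Bernoulli variables $b_i$ with means $\psi(\zeta_i)$, and set $K=\{i:b_i=1\}$. Then $E|K|=k$. Since $0<\psi'\le\frac14$, (14) gives
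$$\operatorname{Var}|K|\le n/4+3nd^2/16\le nd^2.$$

Put $\mathcal E(K)=\operatorname{tr}(I+\beta\Phi_K^*\Phi_K)^{-1}$ and $\bar D=E\,\mathcal E(K)/k$. By interlacing, adding or removing one index changes $\mathcal E$ by at most one. Therefore
$$\max_{|K|=k}D(\Phi,K)\ge\bar D-\frac{d}{\Omega\sqrt n}. \tag{15}$$

*The excess distortion.* Let $V_K=I+\beta\Phi_K\Phi_K^*=\sum_j(1+\beta b_j)\phi_j\phi_j^*$ and
$$\xi_i=\phi_i^*V_{K\setminus i}^{-1}\phi_i\in[0,1].$$
The variable $\xi_i$ is a function of $(b_j)_{j\ne i}$. The Sherman–Morrison formula and $\operatorname{tr}(V_K^{-1}V_K)=m$ give
$$\mathcal E(K)=\sum_i\frac{b_i}{1+\beta\xi_i},\qquad m=\frac{1+\beta}{\beta}\big(|K|-\mathcal E(K)\big)+\sum_i(1-b_i)\xi_i. \tag{16}$$
With $\xi$ as in (3), define
$$\mu_i=E(\xi_i-\xi),\qquad \Gamma_i=-\operatorname{Cov}(b_i,\xi_i),\qquad v_i=E\,b_i(\xi_i-\xi)^2,$$
and let $\mu,\Gamma,v$ be their averages over $i$. Taking expectations in the second identity of (16) and subtracting (3) gives
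$$\tfrac{1+\beta}{\beta}\,\Omega(\bar D-D_*)=(1-\Omega)\mu+\Gamma.$$
Taylor's theorem at $\xi$, applied to the first identity, gives
$$\Omega(\bar D-D_*)\ge-\beta D_*^2(\Omega\mu-\Gamma)+\beta^2(1+\beta)^{-3}v.$$
Eliminating $\mu$, we obtain
$$\Omega\big[1-\Omega+(1+\beta)\Omega D_*^2\big](\bar D-D_*)\ge\beta D_*^2\,\Gamma+\frac{(1-\Omega)\beta^2}{(1+\beta)^3}\,v. \tag{17}$$

*The covariance.* Fix $i$ and put $h_j=\phi_i^*V_{K\setminus i}^{-1}\phi_j$. For $j\ne i$, let $h_j^0$ be its value when $b_j=0$, and let $\chi=\phi_j^*V_{K\setminus\{i,j\}}^{-1}\phi_j\le1$. Changing $b_j$ from zero to one divides $h_j$ by $1+\beta\chi$ and lowers $\xi_i$ by $\beta|h_j^0|^2/(1+\beta\chi)$. This decrease is at least $\frac{\beta}{1+\beta}|h_j|^2$, whichever value $b_j$ takes.

Apply (14) to $\psi(\zeta_i)$ and $E[\xi_i\mid\zeta]$. All terms have the same sign, so keeping those with $j\sim i$ gives
$$\Gamma_i\ge\frac{\beta}{(1+\beta)d}\,E\sum_{j\sim i}w_j|h_j|^2\ge0,\qquad w_j=\psi'(\tilde\zeta_i)\psi'(\zeta_j). \tag{18}$$

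Expanding $I$ and $V_{K\setminus i}$ as sums over columns gives
$$\sum_{j\sim i}h_jP_{ji}=\xi_i(1-P_{ii}),\qquad \sum_{j\sim i}(1+\beta b_j)h_jP_{ji}=P_{ii}(1-\xi_i). \tag{19}$$
Multiplying these and using Cauchy–Schwarz,
$$\xi_i(1-\xi_i)P_{ii}(1-P_{ii})\le(1+\beta)\sum_{j\sim i}w_j|h_j|^2\sum_{j\sim i}\frac{|P_{ij}|^2}{w_j}.$$
Now $\sum_{j\sim i}|P_{ij}|^2=P_{ii}(1-P_{ii})$, and $Ew_j^{-1}\le M_0:=E\,\psi'(\zeta_1)^{-2}<\infty$. Take square roots and expectations, apply Cauchy–Schwarz again, and use (18). This gives
$$\Big(E\sqrt{\xi_i(1-\xi_i)}\Big)^2\le\frac{(1+\beta)^2M_0}{\beta}\,d\,\Gamma_i. \tag{20}$$
If $P_{ii}\in\{0,1\}$, then $i$ has no neighbors and (19) forces $\xi_i=P_{ii}$, so (20) holds in that case too.

*Conclusion.* Since $v_i=E\,\psi(\zeta_i)(\xi_i-\xi)^2$, we have $(E|\xi_i-\xi|)^2\le v_i\,E[1/\psi(\zeta_1)]$. Also $0<\xi<1$ and
$$\xi(1-\xi)\le|\xi_i-\xi|+\sqrt{\xi_i(1-\xi_i)}.$$
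Taking expectations and using (20), we get $v_i+d\,\Gamma_i\ge c_2$ for a positive continuous function $c_2(\beta,\rho,\Omega)$. Both terms are non-negative, so $v+\Gamma\ge c_2/d$. Now (17) gives $\bar D-D_*\ge c_1/d$, and (15) completes the proof. □

If the $b_i$ are instead independent with mean $\Omega$, then $\Gamma=0$ and (17) needs no sparsity assumption. It gives $\max_{|K|=k}D(\Phi,K)\ge D_*-k^{-1/2}$ for every matrix with orthonormal rows. Under observation noise the rows can always be orthonormalized without loss. In that model, therefore, no sampling matrix has a smaller limiting worst-case distortion than the one attained in Theorem 1.

## 5. REFERENCES

[1] G. Reeves and M. Gastpar, "Differences between observation and sampling error in sparse signal reconstruction," in *Proc. IEEE Workshop on Statistical Signal Processing*, 2007.

[2] E. Arias-Castro and Y. Eldar, "Noise folding in compressed sensing," *IEEE Signal Processing Letters*, vol. 18, 2011.

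[3] K. Wachter, "The limiting empirical measure of multiple discriminant ratios," *Ann. Statist.*, vol. 8, 1980.

[4] B. Farrell, "Limiting empirical singular value distribution of restrictions of discrete Fourier transform matrices," *J. Fourier Anal. Appl.*, vol. 17, 2011.

[5] M. Haikin, R. Zamir, and M. Gavish, "Random subsets of structured deterministic frames have MANOVA spectra," *Proc. Natl. Acad. Sci.*, vol. 114, 2017.

[6] M. Magsino, D. Mixon, and H. Parshall, "Kesten–McKay law for random subensembles of Paley equiangular tight frames," *Constr. Approx.*, vol. 53, 2021.

[7] D. Kunisky, "Generic MANOVA limit theorems for products of projections," arXiv:2301.09543, 2023.

[8] Y. Chen, A. Goldsmith, and Y. Eldar, "On the minimax capacity loss under sub-Nyquist universal sampling," *IEEE Trans. Info. Theory*, vol. 63, 2017.

[9] D. Kunisky, "Spectral pseudorandomness and the road to improved clique number bounds for Paley graphs," arXiv preprint, 2023.

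[10] N. Alon, J. Edmonds, and M. Luby, "Linear time erasure codes with nearly optimal recovery," in *Proc. FOCS*, 1995.

[11] P. Indyk, "Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$," in *Proc. STOC*, 2007.

[12] J. Harrison, U. Smilansky, and B. Winn, "Quantum graphs where back-scattering is prohibited," *J. Phys. A*, vol. 40, 2007.

[13] M. Brammall and B. Winn, "Quantum ergodicity for quantum graphs without back-scattering," *Ann. Henri Poincaré*, vol. 17, 2016.

[14] D. Voiculescu, K. Dykema, and A. Nica, *Free Random Variables*, Amer. Math. Soc., 1992.

[15] U. Haagerup, "On Voiculescu's R- and S-transforms for free non-commuting random variables," *Fields Inst. Commun.*, vol. 12, 1997.

[16] C. Carlson, A. Kolla, R. Li, N. Mani, B. Sudakov, and L. Trevisan, "Lower bounds for max-cut in $H$-free graphs via semidefinite programming," *SIAM J. Discrete Math.*, vol. 35, 2021.

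[17] A. Lubotzky, R. Phillips, and P. Sarnak, "Ramanujan graphs," *Combinatorica*, vol. 8, 1988.

[18] G. Davidoff, P. Sarnak, and A. Valette, *Elementary Number Theory, Group Theory, and Ramanujan Graphs*, Cambridge Univ. Press, 2003.

[19] E. Lubetzky and Y. Peres, "Cutoff on all Ramanujan graphs," *Geom. Funct. Anal.*, vol. 26, 2016.

[20] C. Houdré, V. Pérez-Abreu, and D. Surgailis, "Interpolation, correlation identities, and inequalities for infinitely divisible variables," *J. Fourier Anal. Appl.*, vol. 4, 1998.
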